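# Gradient Flow Stops at Depth Three in Ensembles of Homogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When networks of different depths are summed and trained under a diverging norm constraint, shallow networks that are not needed to fit the data are discarded. We show how far this extends to unregularized gradient flow. Consider the sum of wide leaky ReLU networks of depths $1,\dots,K$, with $K\ge4$ and Gaussian fan-in initialization, on any dataset without parallel inputs. For every initialization gain above a vanishing threshold, gradient flow discards depths one and two with high probability. For small gains the process stops there: only the depth-three network has diverging weights, and all deeper networks stay near their initialization forever. The margin at parameter norm $\rho$ is then $\Theta(\rho^3)$, while the maximum margin is $\Theta(\rho^K)$. At width $m$ this holds for gains up to order $1/\log m$, and that order cannot be improved. If all members have depth at least four, a small constant gain makes gradient flow keep only the *shallowest* one, also for plain ReLU.

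## 1 Introduction

An overparameterized classifier can drive its training loss to zero in many ways, and the training procedure decides among them. For the exponential loss, this choice is often studied through two curves in parameter space:

- The *constrained path*, which minimizes the loss over a ball of growing radius.
- The *optimization path*, which follows the gradient of the unregularized loss.

For linear predictors, both lead to the max-margin classifier (Rosset et al., 2004; Soudry et al., 2018). We ask whether they agree on a much coarser decision: given networks of several depths, which one to use. We first review what is known.

**Depth selection by the constrained path:** Nacson et al. (2019) studied ensembles whose output is a sum of homogeneous networks. They showed that the constrained path removes the shallowest member if the others can fit the data, and conjectured that the removal continues through the next shallowest members. They noted that this runs against intuition from optimization, and left the optimization path of such models for future work. Here, we show that on the optimization path the removal takes place for depths one and two, and can stop there on every dataset without parallel inputs.

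**The optimization path in homogeneous models:** Nacson et al. (2019) related its limit to stationary points of the margin problem, under convergence assumptions. Lyu and Li (2020) and Ji and Telgarsky (2020) replaced these assumptions by the condition that the loss becomes small enough. Vardi et al. (2022) gave examples in which the limit is not a local maximizer of the margin. In a homogeneous model, however, the attained and optimal margins grow with the same power of the norm. Here, the powers differ.

**The optimization path in non-homogeneous models:** Kunin et al. (2023) treated quasi-homogeneous models, which include ensembles. For an ensemble, their theorem assumes that the normalized parameters converge and that the shallowest member is necessary. Without the second assumption they conjecture a cascade of removals, with an unspecified stopping point. Cai et al. (2025) proved that the margin grows at the top degree of the model once a "strong separability" condition holds. They also gave a one-parameter example in which this condition fails and the data are never fitted. Here, we locate the end of the cascade with no assumption on the trajectory. The loss tends to zero, yet strong separability never holds.

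**Time scales and depth:** Deeper networks are known to leave a small initialization more slowly, with a qualitative change between degree two and higher degrees (Saxe et al., 2014; Woodworth et al., 2020; Kumar and Haupt, 2024; Rawal and DeWeese, 2026). This alone does not identify the limit of an ensemble. In our setting the depth-two network fits the data first and is later replaced, whereas the depth-three network is never replaced.

### Contributions

We consider networks of width $m$ whose weights are initialized with variance $g^2/\text{fan-in}$. For the ensemble of leaky ReLU networks of depths $1,\dots,K$, with $K\ge4$, we show that with high probability:

- If $g\gtrsim(\log m)/\sqrt m$, the networks of depths one and two are discarded. See Theorem 1.
- If also $g\lesssim1/\log m$, only the depth-three network survives. The ratio of the attained margin to the maximum margin vanishes like $\rho^{3-K}$. See Theorem 2.
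- In the same regime, the depth-two network still dominates the classifier at a time exponential in $g\sqrt m$. See Theorem 2.

We then vary the gain and the set of depths:

- If all depths are at least four, a small constant gain selects the shallowest network. A large constant gain selects the deepest. See Theorem 3.
- The threshold $1/\log m$ is sharp. Just above it, depth four is selected on datasets with one sample. See Theorem 4.

## 2 Preliminaries and Basic Results

The data are $(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$ for $n=1,\dots,N$. The labels are arbitrary, and we make one assumption throughout.

**Assumption 1.** We have $0<\|x_n\|\le1$ for all $n$, and no input is a scalar multiple of another.

Let $\sigma(z)=\max\{z,\kappa z\}$ with $0\le\kappa<1$. The network of depth one is $F_1(\theta_1;x)=\theta_1^\top x$. For $k\ge2$, the network of depth $k$ has its own parameters $\theta_k=(W_1,\dots,W_k)$ and computes
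$$F_k(\theta_k;x)=W_kh^{k-1},\qquad h^0=x,\qquad h^i=\sigma(W_ih^{i-1})\in\mathbb R^m .$$
It is positively homogeneous of degree $k$ in $\theta_k$. Given a set of depths $D$ with largest element $K\ge4$, put $\theta=(\theta_k)_{k\in D}$ and
$$f_n^{(k)}=y_nF_k(\theta_k;x_n),\qquad f_n=\sum_{k\in D}f_n^{(k)},\qquad \mathcal L(\theta)=\sum_{n}e^{-f_n(\theta)} .$$
The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\|\cdot\|_{\rm op}$ is the operator norm.

All weights are initialized independently. Those acting on $x$ have law $\mathcal N(0,g^2/d)$, and the others have law $\mathcal N(0,g^2/m)$. We call $g$ the *gain* and write
$$s=g\sqrt{m/d},\qquad B_1=3s,\qquad B_i=3g\quad(i\ge2).$$
The normalized features of $x_n$ in hidden layer $i$ are $\phi_n^i=h^i(x_n)/(sg^{i-1})$. In the depth-three network, $w_j$ denotes row $j$ of $W_2$, and $a=(a_j)$ denotes $W_3$.

Fix a failure probability $\delta\in(0,1)$. The letters $c,C$ denote positive constants that depend only on the data, $\kappa$, $K$ and $\delta$. They never depend on $m$, $g$ or time. We always take $m\ge d$, so that $s\ge g$.

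**Lemma 1.** There are constants $\mu,\nu\in(0,1]$ such that for $m\ge C$ and any $g>0$, the following hold at initialization with probability at least $1-\delta$.

1. $\|\theta_1\|\le Cg$, and $\|W_i\|_{\rm op}\le B_i$ in every network of depth at least two. In particular $\|\theta\|^2\le Cs^2$.
2. $|f_n^{(k)}|\le Cg^k$ for all $n,k$.
3. For each hidden layer $i$ of each network, some unit vector $u$ satisfies $y_nu^\top\phi_n^i\ge2\mu$ for all $n$.
4. Suppose $\kappa>0$ and $3\in D$, and let $M=(1+3\sqrt{2\log 4N})\,g/\sqrt m$. In the depth-three network, at least $\nu m$ indices $j$ satisfy
$$a_j\ge\frac{2M}{\kappa\mu},\qquad \max_n|w_j^\top\phi_n^1|\le M-\frac g{\sqrt m}.$$

*Proof.* See Appendix A. ∎

From now on we work on this event. All remaining arguments are deterministic.

### 2.1 The Constrained Path

The constrained path is $\Theta_c(\rho)=\arg\min_{\|\theta\|\le1}\mathcal L(\rho\theta)$. The maximum margin is $\gamma^*(\rho)=\max_{\|\theta\|\le1}\min_nf_n(\rho\theta)$. In our setting the deepest network can fit the data alone, and the behavior predicted by Nacson et al. (2019) is easy to verify.

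**Lemma 2.** As $\rho\to\infty$, we have $\gamma^*(\rho)=(\beta_K+o(1))\rho^K$ for some $\beta_K>0$. Every limit point of the constrained path has $\theta_k=0$ for all $k<K$.

*Proof.* Let $\beta_K=\max_{\|\theta_K\|\le1}\min_nf_n^{(K)}$. It is positive by Lemma 1(3) for the last hidden layer. Uniformly on the unit ball, $f_n(\rho\theta)=\rho^Kf_n^{(K)}(\theta_K)+O(\rho^{K-1})$, which gives the first claim. The margin on the constrained path is at least $\gamma^*(\rho)-\log N$ (Nacson et al., 2019, Lemma 3). Hence a limit point has $\min_nf_n^{(K)}=\beta_K$, which forces $\|\theta_K\|=1$. ∎

### 2.2 The Optimization Path

An optimization path is a locally absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$ on $[0,\infty)$, where $\partial$ is the Clarke subdifferential. Our results hold for every solution from the given initialization.

We measure time by accumulated loss, a standard device (e.g., Chizat and Bach, 2020):
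$$\tau(t)=\int_0^t\mathcal L(\theta(t'))\,dt',\qquad T=\tau(\infty).$$
Thus **all of training corresponds to $\tau\in[0,T)$**. If $T<\infty$, then $\mathcal L\to0$, because $\mathcal L$ is nonincreasing, and hence $\|\theta\|\to\infty$.

Below, a prime denotes $d/d\tau$, and relations between derivatives hold almost everywhere. Put $G=-\log\mathcal L$ and $q_n=e^{-f_n}/\mathcal L$, so that $q$ is a probability vector. Locally Lipschitz semialgebraic functions obey the chain rule along absolutely continuous curves (Davis et al., 2020). Therefore, for some $\zeta_n\in\partial f_n(\theta)$,
$$\theta'=\sum_nq_n\zeta_n,\qquad G'=\|\theta'\|^2,\qquad G\le\min_nf_n\le\sum_nq_nf_n. \tag{1}$$

By the chain rule of Clarke (1983), each $\zeta_n$ is a convex combination of backpropagated gradients, with the slope at each preactivation $z$ taken from $\partial\sigma(z)\subseteq[\kappa,1]$. Its component in layer $i$ is an outer product with $h^{i-1}(x_n)$. So each layer of network $k\ge2$ satisfies
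$$\langle W_i,W_i'\rangle=\sum_nq_nf_n^{(k)},\qquad \operatorname{rank}W_i'\le N,\qquad \|W_i'\|\le\prod_{j\ne i}\|W_j\|_{\rm op}. \tag{2}$$

The last layer has $W_k'=sg^{k-2}\sum_nq_ny_n(\phi_n^{k-1})^\top$. If each $\phi_n^{k-1}$ is within $\mu$ of its initial value, pairing this with the vector $u$ of Lemma 1(3) gives
$$G'\ge\mu^2s^2g^{2k-4}. \tag{3}$$

**Definition 1 (Sole survivor).** Suppose $\mathcal L\to0$. Network $k$ is *discarded* if $\theta_k(t)$ has a finite limit. It is the *sole survivor* if all other networks are discarded.

A discarded network contributes a vanishing fraction of both the norm and the margin. The next lemma follows from the methods of Lyu and Li (2020) and a theorem of Cai et al. (2025).

**Lemma 3.** Suppose network $k$ is the sole survivor. Then $\theta/\|\theta\|$ converges, and the only nonzero block of the limit is a unit vector $\bar\theta_k$. It has margin $\beta=\min_nf_n^{(k)}(\bar\theta_k)>0$, and
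$$\min_nf_n(\theta)=(\beta+o(1))\|\theta\|^k .$$
Moreover, $\beta^{-1/k}\bar\theta_k$ is a KKT point of the problem $\min\|\theta_k\|^2$ subject to $f_n^{(k)}(\theta_k)\ge1$ for all $n$.

*Proof.* See Appendix B. ∎

### 2.3 Speed Limits

Within a given network, let $P_i(\tau)=\int_0^\tau\|W_i'\|$ be the distance traveled by layer $i$. Then $\|W_i\|_{\rm op}\le B_i+P_i$. If all $P_i$ are bounded on $[0,T)$, the parameters of that network converge.

**Lemma 4.** Let $\tau<T$ and $\|x\|\le1$.

1. If $s\ge1$ and $\tau\le1$, networks one and two have traveled at most $Cs$. Also $|F_1|\le Cg+\tau$ and $|F_1|+|F_2|\le C(sg+s^2\tau)$. In network two, $P_1\le3g\tau+9s\tau^2$.
2. Let $k\ge3$ and $\omega_k=6^ksg^{k-3}$. If $\omega_k\tau\le1$, network $k$ has $P_i\le\omega_k\tau B_i$ for all $i$, and $|F_k|\le6^ksg^{k-1}$.
3. If $\tau\le\frac1{8s}\log\frac m{2d}$, network three has traveled at most $Cs$, and $|F_3|\le36sg^2e^{8s\tau}$.

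*Proof.* We use the last inequality in (2).

(1) We have $\|\theta_1'\|\le1$. In network two, $z=B_1+P_1+B_2+P_2$ satisfies $z'\le z$, so $z\le6se^\tau\le17s$. Hence $P_2\le17s\tau$ and $P_1'\le3g+17s\tau$. The bounds follow.

(2) While $P_j\le B_j$ for all $j$, we have $P_i'/B_i\le2^{k-1}B_i^{-2}\prod_jB_j<\omega_k$. By continuity this persists for $\omega_k\tau\le1$. Then $|F_k|\le\prod_j(2B_j)=6^ksg^{k-1}$.

(3) Put $z=B_2+P_2+B_3+P_3$. While $P_1\le s$, we have $z'\le4sz$ and $P_1'\le z^2/4$. Hence $z\le6ge^{4s\tau}$ and $P_1\le9g^2e^{8s\tau}/(8s)\le9s/16$ on the stated interval. So $P_1\le s$ persists, and $|F_3|\le sz^2$. ∎

## 3 Ensembles of All Depths

In this section $D=\{1,\dots,K\}$ and $\kappa>0$. A scalar model explains the role of depth three.

**Example 1: a sum of powers.** Take one sample, $f(\theta)=\sum_k\theta_k^k/k$, and $\theta_k(0)=\epsilon\in(0,1/2)$. Then $\theta_k'=\theta_k^{k-1}$. The first two coordinates are $\epsilon+\tau$ and $\epsilon e^\tau$, which never blow up. For $k\ge3$, the equation blows up at $\tau=\epsilon^{2-k}/(k-2)$, and this happens first for $k=3$. Hence $T=1/\epsilon$, and every coordinate except $\theta_3$ has a finite limit.

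With several samples, the networks interact through $q$. The depth-three network does not descend its own loss, since $q$ may be determined almost entirely by another member. We therefore need a growth estimate that holds however $q$ varies.

### 3.1 Depths One and Two Are Discarded

The next lemma is the main step. It starts from the perceptron argument for leaky ReLU units (Brutzkus et al., 2018) and the balance between incoming and outgoing weights (Du et al., 2018). We must handle two further difficulties. Each neuron starts with $|a_j|\ll\|w_j\|$, so balance does not fix the sign of $a_j$. Also, the features it receives move during training.

**Lemma 5.** For $m\ge C$ there is $\tau_1\le C_1(\log m)/s$ such that either $\tau_1=T$, or $\tau_1<T$ and
$$G(\tau_1)-G(0)\ge cs^3/\log m .$$

*Proof.* We consider only network three and write $\phi_n=\phi_n^1$. Let $u$ be the vector of Lemma 1(3) for its first hidden layer. The dynamics are
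$$a_j'=s\,w_j^\top b_j,\qquad w_j'=s\,a_jb_j,\qquad b_j=\sum_nq_ny_n\xi_{jn}\phi_n, \tag{4}$$
where $\xi_{jn}\in\partial\sigma(w_j^\top\phi_n)\subseteq[\kappa,1]$.

Fix a constant $\varepsilon\in(0,1/4]$ with $3\varepsilon^2<\mu$ and $81N\varepsilon^4<\nu$. Take $m$ large enough that $3g\le\varepsilon s$. Define
$$I(\tau)=s\int_0^\tau\|a\|,\qquad V(\tau)=P_1(\tau)/s .$$
Let $\tau_1$ be the first time at which $I=\varepsilon s$, or $T$ if there is no such time.

*Step 1: the features move little before $\tau_1$.* We have $\|\phi_n'\|\le V'$ and $\|\phi_n(0)\|\le3$. So, while $V\le\mu$,
$$\|b_j\|\le4,\qquad u^\top b_j\ge\kappa\mu. \tag{5}$$
Then $\|W_2'\|\le4I'$, so $P_2\le4I$. By (2), $V'\le(3g+4I)I'/s^2$. Integrating gives
$$V\le\frac{3gI+2I^2}{s^2}\le3\varepsilon^2<\mu. \tag{6}$$
By continuity, (5) and (6) hold on all of $[0,\tau_1)$.

*Step 2: some neuron from Lemma 1(4) is barely affected by this motion.* Let $e_{jn}=\int_0^{\tau_1}|w_j(0)^\top\phi_n'|$. Minkowski's integral inequality and (6) give
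$$\Big(\sum_je_{jn}^2\Big)^{1/2}\le\int_0^{\tau_1}\|W_2(0)\phi_n'\|\le9g\varepsilon^2 .$$
So at most $81N\varepsilon^4m<\nu m$ indices $j$ have $\max_ne_{jn}>g/\sqrt m$. We can therefore fix $j$ such that
$$\alpha:=a_j(0)\ge\frac{2M}{\kappa\mu},\qquad |w_j(0)^\top\phi_n(\tau)|\le M\quad\text{for all $n$ and all $\tau<\tau_1$}.$$
In particular, $|w_j(0)^\top b_j|\le M$.

*Step 3: this neuron grows exponentially.* Put $\Delta=w_j-w_j(0)$ and $r=u^\top\Delta$. While $a_j>0$, equations (4) and (5) give $r'\ge\kappa\mu sa_j$ and
$$(a_j^2-\|\Delta\|^2)'=2sa_j\,w_j(0)^\top b_j\ge-2Msa_j\ge-\alpha r'.$$
Integrating and using $\|\Delta\|\ge r\ge0$, we obtain
$$a_j^2\ge\alpha^2-\alpha r+r^2\ge\tfrac14(\alpha+r)^2 .$$
Thus $a_j$ cannot reach zero, and $(\alpha+r)'\ge\frac12\kappa\mu s(\alpha+r)$ throughout $[0,\tau_1)$. On the other hand, $r\le P_2\le4\varepsilon s\le s$ and $\alpha\ge g/\sqrt m$. Hence
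$$e^{\kappa\mu s\tau/2}\le1+r/\alpha\le1+m\qquad(\tau<\tau_1),$$
which gives $\tau_1\le C_1(\log m)/s$.

*Step 4: the growth increases $G$.* Suppose $\tau_1<T$. By (1), (4) and (5), $G'\ge\|W_2'\|^2\ge(\kappa\mu I')^2$. Cauchy–Schwarz yields
$$G(\tau_1)-G(0)\ge\frac{(\kappa\mu\varepsilon s)^2}{\tau_1}\ge\frac{cs^3}{\log m}. \qquad∎$$

Once $G$ exceeds what the first two networks can contribute, little time remains. The proof adapts the monotone normalized margin of Lyu and Li (2020).

**Lemma 6.** Let $\tau_1<\tau_2\le T$. Suppose $|f_n^{(1)}+f_n^{(2)}|\le E$ on $[\tau_1,\tau_2)$ for all $n$, and $G(\tau_1)>E$. Then
$$\tau_2-\tau_1\le\frac{\|\theta(\tau_1)\|^2}{3(G(\tau_1)-E)}.$$

*Proof.* Put $H=G-E>0$ and $R=\sum_{k\ge3}\|\theta_k\|^2/(2k)$. By (1) and (2),
$$R'=\sum_nq_n\sum_{k\ge3}f_n^{(k)}\ge H.$$
Cauchy–Schwarz gives $(R')^2\le\|\theta'\|^2\sum_{k\ge3}\|\theta_k\|^2/k^2\le\frac23RH'$. Hence $H'/H\ge\frac32R'/R$, and $H/R^{3/2}$ is nondecreasing. It follows that
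$$(R^{-1/2})'\le-\tfrac12H(\tau_1)R(\tau_1)^{-3/2}.$$
Since $R^{-1/2}$ stays positive, $\tau_2-\tau_1\le2R(\tau_1)/H(\tau_1)$. Finally, $R\le\|\theta\|^2/6$. ∎

Lemmas 4, 5 and 6 together bound the length of training.

**Theorem 1.** Let $D=\{1,\dots,K\}$ and $0<\kappa<1$. Suppose $m\ge C$ and $g\ge C(\log m)/\sqrt m$. With probability at least $1-\delta$,
$$T=\int_0^\infty\mathcal L(\theta(t))\,dt=O\Big(\frac{\log m}{s}\Big),$$
with an implied constant independent of $m$ and $g$. The loss tends to zero, and networks one and two are discarded.

*Proof.* Gains above a constant are covered by Theorem 3(b), whose proof does not use this section. So assume $g$ is bounded by a constant. Lemma 1(2) then gives $|G(0)|\le C$. The hypothesis on $g$ lets us take $s/\log m$ larger than any given constant.

Take $\tau_1$ from Lemma 5. If $\tau_1=T$, the bound on $T$ holds. Otherwise
$$G_1:=G(\tau_1)\ge c_1s^3/\log m\ge|G(0)|.$$
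By (1) and Cauchy–Schwarz, $\|\theta(\tau_1)-\theta(0)\|^2\le\tau_1(G_1-G(0))\le2\tau_1G_1$. Hence
$$\frac{\|\theta(\tau_1)\|^2}{G_1}\le\frac{Cs^2}{G_1}+4\tau_1\le\frac{C_2\log m}s .$$

Set $\bar\tau=(C_1+C_2)(\log m)/s$. If $s/\log m$ is large enough, then $\bar\tau\le1$, and Lemma 4(1) bounds the outputs of networks one and two before $\min\{T,\bar\tau\}$ by
$$E=Cs\log m\le G_1/2 .$$
Lemma 6 gives $\min\{T,\bar\tau\}\le\tau_1+\frac23C_2(\log m)/s<\bar\tau$. Thus $T<\bar\tau$.

In both cases $T\le1$. So the loss tends to zero, and networks one and two converge by Lemma 4(1). ∎

### 3.2 Depth Three Is the Sole Survivor at Small Gain

**Theorem 2.** Let $D=\{1,\dots,K\}$ with $K\ge4$, and let $0<\kappa<1$. There are constants $c_0,C_0$ such that, if $m\ge C_0$ and
$$\frac{C_0\log m}{\sqrt m}\le g\le\frac{c_0}{\log m},$$
the following hold with probability at least $1-\delta$.

1. Network three is the sole survivor. In each network $k\ge4$, layer $i$ travels at most $Cg^{k-3}(\log m)B_i$ during all of training.
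2. The path converges in direction to a KKT point of the max-margin problem of network three alone. With $\rho=\|\theta(t)\|$, as $t\to\infty$,
$$\frac{\min_nf_n(\theta(t))}{\gamma^*(\rho)}=\Theta(\rho^{3-K}).$$
3. The accumulated loss satisfies $c(\log m)/s\le T\le C(\log m)/s$.
4. At some time $t_0\ge e^{cs}$, network two alone has margin at least $cs$. Up to that time, $\sum_{k\ne2}|F_k|\le Cs/\log m$ on the unit ball.

*Proof.* (1) By Theorem 1, networks one and two are discarded. For $k\ge4$, it also gives $\omega_kT\le Cg^{k-3}\log m\le1$ if $c_0$ is small enough. So Lemma 4(2) applies on all of $[0,T)$.

(2) This follows from (1) and Lemmas 2 and 3.

(3) The upper bound is Theorem 1. Since $\theta_3$ is unbounded, Lemma 4(3) gives $T>\frac1{8s}\log\frac m{2d}$.

(4) By (3), $1/s<T$ for large $m$. Let $t_0$ correspond to $\tau=1/s$. For $\tau\le1/s$, Lemma 4 gives
$$\sum_{k\ne2}|F_k|\le C(1+sg^2)\le Cs/\log m .$$
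On this interval the features of network two move by at most $P_1/s\le C/s^2\le\mu$. So (3) gives $G(\tau)\ge\mu^2s^2\tau-C$. At $\tau=1/s$ we obtain $\min_nf_n^{(2)}\ge G-Cs/\log m\ge cs$. Finally,
$$t_0=\int_0^{1/s}e^{G}\,d\tau\ge\frac1{2s}e^{\mu^2s/2-C}\ge e^{cs}. \qquad∎$$

**Theorem 2 implications:** The range of gains includes $g=m^{-b}$ for every fixed $b\in(0,1/2)$ and all large $m$. In this range, the constrained path puts all its norm on depth $K$, and the optimization path puts all its norm on depth three. The surviving network is unnecessary, since each deeper network can separate the data alone.

The limit direction is not even locally optimal. Tilt it by any fixed small angle toward a max-margin network of depth $K$. The margin at scale $\rho$ then rises from order $\rho^3$ to order $\rho^K$.

**Connection to previous results:** Theorem 2 is consistent with the cascade conjectured by Kunin et al. (2023), but shows that necessity does not determine where it ends. Under the strong separability condition of Cai et al. (2025), the margin divided by $\rho^K$ would stay bounded away from zero. By part 2, this condition fails at every time, although the loss tends to zero and the top-degree network can separate the data.

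## 4 Ensembles with a Dominant Deep Member

We now allow $\kappa=0$ and any set of depths $D$.

### 4.1 A Constant Gain Can Select Either Extreme

The Frobenius norm in Lemma 6 grows with the width. For a network of depth at least four, the rank bound in (2) removes this dependence.

**Lemma 7.** Let $k\ge4$ and $\tau_1<\tau_2\le T$. Suppose $|f_n-f_n^{(k)}|\le E$ on $[\tau_1,\tau_2)$ for all $n$, and $G(\tau_1)>E$. If network $k$ has $P_i(\tau_1)\le B_i$ for all $i$, then
$$\tau_2-\tau_1\le\frac{36Ng^2}{G(\tau_1)-E}.$$

*Proof.* Put $H=G-E$ and $z_i=3g\sqrt N+P_i$ for $i=2,3,4$. The nuclear norm of $W_i'$ is at most $\sqrt N\|W_i'\|$. So (1) and (2) give
$$H\le\langle W_i(0),W_i'\rangle+\langle W_i-W_i(0),W_i'\rangle\le z_iz_i'.$$
Let $Z=z_2z_3z_4$. Then $H'\ge\sum_i(z_i')^2\ge H(\log Z)'$, so $H/Z$ is nondecreasing. By the AM–GM inequality, $(\log Z)'\ge H\sum_iz_i^{-2}\ge3HZ^{-2/3}$. Hence
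$$(Z^{-1/3})'\le-H/Z\le-H(\tau_1)/Z(\tau_1).$$
This gives $\tau_2-\tau_1\le Z(\tau_1)^{2/3}/H(\tau_1)$. Finally, $z_i(\tau_1)\le6g\sqrt N$. ∎

**Theorem 3.** Let $0\le\kappa<1$ and $k\ge4$. There is a constant $c_0\in(0,1)$ with the following property. Suppose either

(a) $k=\min D$ and $g\le c_0$, or

(b) $k=\max D$ and $g\ge1/c_0$.

If $m\ge C(1+g^{-2k})$, then with probability at least $1-\delta$, network $k$ is the sole survivor and $T\le C_3/(sg^{k-3})$.

*Proof.* Let $\eta=\min\{g,1/g\}$. In both cases $g^{j-k}\le\eta\le c_0$ for all $j\in D\setminus\{k\}$.

Set $\tau_1=\varepsilon/\omega_k$ for a constant $\varepsilon\in(0,1]$. Before $\tau_1$, Lemma 4(2) gives $P_i\le\varepsilon B_i$ in network $k$. Since $\sigma$ is $1$-Lipschitz, replacing the layers one at a time shows that $\phi_n^{k-1}$ moves by at most $3^{k-1}((1+\varepsilon)^{k-1}-1)$. Choose $\varepsilon$ so that this is at most $\mu$.

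If $T>\tau_1$, then (3) gives $G(\tau_1)-G(0)\ge csg^{k-1}$. Also $|G(0)|\le C(1+g^k)$ by Lemma 1(2), and $sg^{k-1}=g^k\sqrt{m/d}$. The assumption on $m$ therefore gives
$$G(\tau_1)\ge c_2sg^{k-1}. \tag{7}$$

Put $C_3=1+72N/c_2$ and $\bar\tau=C_3/(sg^{k-3})$. We bound the other networks before $\min\{T,\bar\tau\}$, taking $c_0$ small enough.

- A network of depth $j\ge3$ has $\omega_j\bar\tau\le6^KC_3\eta\le1$. By Lemma 4(2), its output is at most $6^K\eta sg^{k-1}$.
- Networks of depths one and two occur only in case (b), where $\bar\tau\le1/s\le1$. By Lemma 4(1), their outputs are at most $Csg\le C\eta sg^{k-1}$.

So all other networks travel a bounded distance on this interval, and their outputs sum in absolute value to at most $E=\frac12c_2sg^{k-1}$. If $T>\tau_1$, Lemma 7 and (7) give
$$\min\{T,\bar\tau\}\le\tau_1+\frac{72N}{c_2sg^{k-3}}<\bar\tau .$$
Thus $T<\bar\tau$, and this also holds if $T\le\tau_1$. The loss tends to zero and all other networks converge. ∎

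In case (a), the two paths make opposite choices. The constrained path keeps only the deepest network, and the optimization path keeps only the shallowest.

### 4.2 The Gain Threshold Is Sharp

**Theorem 4.** Let $N=1$, $D=\{1,\dots,K\}$ and $0\le\kappa<1$. If $m\ge C$ and $C/\log m\le g\le c$, then with probability at least $1-\delta$, network four is the sole survivor.

*Proof.* Since $q_1=1$, the networks decouple in time $\tau$. On $[0,T)$, the curve $\theta_4$ satisfies (1)–(3) for the ensemble $D=\{4\}$, with $G$ replaced by $f_1^{(4)}$. The bound on $T$ in Theorem 3(a) used only these relations and Lemma 1. Its width condition holds for large $m$ because $g\ge C/\log m$. Hence $T\le C_3/(sg)$.

In the stated range, this implies $T\le1\le s$, $T\le\frac1{8s}\log\frac m{2d}$, and $\omega_jT\le1$ for all $j\ge5$. By Lemma 4, every network other than network four converges. ∎

So the bound $g\le c_0/\log m$ in Theorem 2 cannot be replaced by one of larger order in a statement covering all datasets.

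## 5 Summary

We showed that the optimization path of an ensemble shares the constrained path's bias against depths one and two, but not its preference for the deepest member. A network of degree above two can diverge while the accumulated loss stays finite, and this leaves slower networks near their initialization forever. At small gain, the first network to diverge has depth three, for every dataset without parallel inputs. The margin then falls short of the optimum by a factor of order $\rho^{K-3}$.

Our results concern gradient flow with the exponential loss. Theorems 1 and 2 use a positive leak, and their constants are large, because the fraction $\nu$ is exponentially small in $\log(4N)/(\kappa\mu)^2$. We leave open whether they hold for plain ReLU, for discrete steps, or at width polynomial in $N$ and $1/\mu$. We also leave open whether Theorem 4 extends to all datasets.

# Appendix

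## A Proof of Lemma 1

It suffices to make the failure probability of each part an arbitrarily small constant, uniformly in $g$.

**Part 1.** A standard Gaussian matrix with at most $m$ rows and at most $m$ columns has operator norm at most $3\sqrt m$, except with probability $e^{-m/2}$. This gives $\|W_i\|_{\rm op}\le B_i$, and hence $\|W_i\|^2\le9ds^2$. Since $\mathbb E\|\theta_1\|^2=g^2$, Markov's inequality bounds $\theta_1$.

**Part 2.** For $k=1$, use Part 1. For $k\ge2$, condition on hidden layers that satisfy Part 1. Then $f_n^{(k)}$ is a centered Gaussian with standard deviation at most $(g/\sqrt m)\prod_{i<k}B_i\le Cg^k$. A union bound proves the claim.

**Part 3.** Put $\phi_n^0=x_n$. Then $\phi_n^i=\sigma(A_i\phi_n^{i-1})/\sqrt m$, where the $A_i$ are independent standard Gaussian matrices. In particular, the law of the features does not depend on $g$. Define
$$\Sigma^0=(x_n^\top x_{n'})_{n,n'},\qquad \Sigma^i=\mathbb E\,\sigma(X)\sigma(X)^\top\quad\text{for }X\sim\mathcal N(0,\Sigma^{i-1}).$$
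By the conditional Chebyshev inequality and continuity of this recursion, the Gram matrix of $(\phi_n^i)_n$ converges in probability to $\Sigma^i$.

We claim that $\Sigma^i$ is positive definite for $i\ge1$. By Assumption 1 or by induction, $\Sigma^{i-1}$ is the Gram matrix of nonzero, pairwise nonparallel vectors $v_n$. If $\lambda^\top\Sigma^i\lambda=0$, then $\sum_n\lambda_n\sigma(w^\top v_n)=0$ for every $w$. Choose $w$ orthogonal to $v_n$ and to no other $v_{n'}$. All terms except the $n$-th are differentiable at $w$. Since $\kappa<1$, the $n$-th is differentiable only if $\lambda_n=0$. Thus $\lambda=0$.

So, with probability tending to one, all these Gram matrices have smallest eigenvalue at least some constant $\lambda_0>0$. The equations $y_n\tilde u^\top\phi_n^i=1$ then have a solution with $\|\tilde u\|^2\le N/\lambda_0$. Normalize it and take $\mu=\min\{1,\frac12\sqrt{\lambda_0/N}\}$.

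**Part 4.** Condition on a first layer with $\|W_1\|_{\rm op}\le3s$. Each $w_j^\top\phi_n^1$ is then a centered Gaussian with variance at most $9g^2/m$. A union bound shows that the condition on $w_j$ holds with probability at least $1/2$.

The condition on $a_j$ is independent of this. Its probability is a constant $p_0>0$, because $M\sqrt m/g$ is a constant. The neurons are conditionally independent. So, with probability tending to one, at least $\nu m$ of them satisfy both conditions, where $\nu=p_0/4$. ∎

## B Proof of Lemma 3

Write $\psi=(\theta_j)_{j\ne k}$. By assumption $\psi$ is bounded, so $|f_n-f_n^{(k)}|\le E$ along the path for some $E<\infty$. Since $G\to\infty$, we have $\varrho:=\|\theta_k\|\to\infty$.

**Convergence in direction.** We use the following case of the directional convergence theorem of Cai et al. (2025, Section 3).

> Let $k\ge1$ be an integer, and let $\tilde f_1,\dots,\tilde f_N$ be locally Lipschitz and semialgebraic. Suppose that for some $B$, all $\theta$ and all $\zeta\in\partial\tilde f_n(\theta)$,
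> $$|\langle\zeta,\theta\rangle-k\tilde f_n(\theta)|\le B,\qquad\|\zeta\|\le B(1+\|\theta\|^{k-1}),\qquad|\tilde f_n(\theta)|\le B(1+\|\theta\|^k).$$
> If $\sum_ne^{-\tilde f_n}$ tends to zero along its gradient flow, then $\theta/\|\theta\|$ converges.

In their notation, take $\mathsf p(z)=Bz$ and $\mathsf q(z)=B(1+z+z^k)$. Their separability threshold is then a positive constant, which the loss eventually falls below.

Let $\chi$ be a compactly supported, Lipschitz, semialgebraic function that equals one on an open ball containing the path of $\psi$. Set
$$\tilde f_n=f_n^{(k)}(\theta_k)+\chi(\psi)\sum_{j\ne k}f_n^{(j)}(\theta_j).$$
The first term is $k$-homogeneous. The second is Lipschitz with compact support in $\psi$. So the three bounds hold. Since $\tilde f_n=f_n$ near the path, the path is also a gradient flow for this model. Hence $\theta/\|\theta\|$ converges, and so does $\hat\theta=\theta_k/\varrho$. Call the latter limit $\bar\theta_k$.

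**The margin.** For $\tau$ close to $T$ we have $H=G-E>0$. By (1) and (2), $\varrho\varrho'\ge kH$. Let $\Gamma=\varrho\|\hat\theta'\|/\varrho'$ be the ratio of tangential to radial speed. Then $H'\ge(\varrho')^2(1+\Gamma^2)$, so
$$\big(\log(H/\varrho^k)\big)'\ge k\Gamma^2(\log\varrho)'. \tag{8}$$
Also $H/\varrho^k\le\min_nf_n^{(k)}(\hat\theta)$. Thus $H/\varrho^k$ is nondecreasing and bounded, and $\beta>0$. The formula for the margin follows from homogeneity and $\varrho/\|\theta\|\to1$.

**The KKT conditions.** Since $\log\varrho\to\infty$, integrating (8) gives times $\tau_p\to T$ at which (1) holds and $\Gamma(\tau_p)\to0$. At these times, homogeneity gives
$$\theta_k'=\varrho^{k-1}\sum_nq_n\hat\zeta_n,\qquad \hat\zeta_n\in\partial f_n^{(k)}(\hat\theta).$$
The Clarke subdifferential is locally bounded and has a closed graph. So, along a subsequence, $q\to q^*$ and $\hat\zeta_n\to\zeta_n^*\in\partial f_n^{(k)}(\bar\theta_k)$. Moreover,
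$$q_n\le\exp\Big(2E-\varrho^k\big(f_n^{(k)}(\hat\theta)-\min_{n'}f_{n'}^{(k)}(\hat\theta)\big)\Big),$$
so $q_n^*=0$ unless $f_n^{(k)}(\bar\theta_k)=\beta$.

By Euler's identity, the radial component of $\sum_nq_n\hat\zeta_n$ tends to $k\beta$. Its tangential component tends to zero because $\Gamma(\tau_p)\to0$. Therefore
$$k\beta\,\bar\theta_k=\sum_nq_n^*\zeta_n^* .$$
After rescaling by $\beta^{-1/k}$, these are the KKT conditions. ∎
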